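# Newton's Method for Strongly Convex Multiobjective Problems with Semismooth Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Fliege, Graña Drummond and Svaiter proved superlinear convergence of their multiobjective Newton method for strongly convex objectives with continuous Hessians. We remove twice differentiability from this theorem. For strongly convex objectives with Lipschitz gradients, the same method, run with generalized Hessians, eventually takes full steps and converges $q$-superlinearly whenever the gradients are semismooth at the limit. Strong semismoothness gives $q$-quadratic convergence. No regularity of the multipliers is assumed, and general ordering cones are allowed.

These results follow from a non-asymptotic one: the error estimate of the scalar Newton method holds in all but $N_0$ iterations, where $N_0$ depends only on the number $m$ of objectives, the condition number and the Armijo parameter. For piecewise quadratic objectives and the componentwise order, we deduce termination at an exact Pareto point within a number of iterations bounded independently of the starting point. An example shows that $N_0$ must grow at least linearly in $m$ for the componentwise order, and exponentially, as our bound does, for general cones.

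**Keywords:** Multicriteria optimization, Pareto points, Newton's method, semismoothness, finite termination.

## 1 Introduction

A multicriteria problem asks for a point at which no objective can be lowered without raising another. Such Pareto points can be computed by descent methods, which lower all objectives at once and need no weights from the user. The basic second-order method of this kind is due to Fliege, Graña Drummond and Svaiter [7]. It minimizes the largest of the quadratic models of the changes in the objectives and then performs an Armijo search. The main result [7, Theorem 7] gives semi-local superlinear convergence if the Hessians are continuous, uniformly positive definite and of small oscillation. Lipschitz Hessians give quadratic convergence [7, Theorem 10].

This theory has since been extended in several directions. Graña Drummond, Raupp and Svaiter [10] treated general ordering cones. Wang, Hu, Yu, Li and Yang [15] sharpened the semi-local criteria by means of majorizing functions. Chen, Jiang, Tang and Yang [3] allowed additional convex terms, kept exactly in the subproblem, and proved one-step termination for quadratic objectives. Safeguarded, regularized and preconditioned variants that need less convexity are studied in [4, 8, 9, 16]. To our knowledge, all superlinear results in this line of work assume that the functions being modeled have continuous Hessians. This excludes squared hinge losses, Huber losses and quadratic penalties for inequality constraints. The exclusion matters, because a Pareto set usually has positive dimension and may cross the surfaces on which the Hessians jump.

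For a single objective, continuity of the Hessian can be replaced by semismoothness of the gradient. See Kummer [11] and Qi and Sun [14] for the local rate, Pang and Qi [13] and Facchinei [6] for the acceptance of full steps, and Mangasarian [12] for finite termination on a class of piecewise quadratic functions. These arguments use the fact that the gradient vanishes at the solution. A multiobjective step, however, is a Newton step for a weighted sum whose weights change with the iteration, and the gradient of that sum need not vanish at the limit. The limit is in general not an isolated solution, and semismoothness is not uniform along the Pareto set. Indeed, we show that the scalar error estimate can fail for many consecutive iterations.

We prove that, for strongly convex objectives with Lipschitz gradients, it can fail only a bounded number of times. This gives superlinear convergence under semismoothness and quadratic convergence under strong semismoothness. We need neither linear independence of gradients, nor unique multipliers, nor strict complementarity. For piecewise smooth objectives and the componentwise order, we also obtain bounds that do not depend on how close the limit is to a jump of a Hessian.

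As in [3], we use the fact that the limit dominates every iterate. The new ingredient is a packing argument that compares the multiplier of one iteration with those of much earlier and much later iterations. The general idea of bounding the number of bad scales without locating them is familiar from quantitative differentiation [2].

Section 2 fixes the notation and Section 3 describes the method. Section 4 contains the technical estimates, including the two counting lemmas. Superlinear convergence is proved in Section 5, and quadratic convergence and finite termination in Section 6. Section 7 gives the lower bound.

## 2 Notation

Let $U\subset\mathbb R^n$ be open and let $F:U\to\mathbb R^m$ be differentiable with locally Lipschitz gradients $\nabla F_j$. Unless stated otherwise, norms are Euclidean, and $B[x,r]$ is a closed ball. Inequalities between symmetric matrices refer to the semidefinite order.

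Fix a compact convex set of weights $W\subset\mathbb R^m$ that spans $\mathbb R^m$. Write $F_\lambda=\sum_j\lambda_jF_j$, and
$$u\preceq v\iff \lambda^Tu\le\lambda^Tv\quad\text{for all }\lambda\in W .$$
The *Paretian case*, in which $W$ is the unit simplex, gives the componentwise order of [7]. Any closed convex pointed ordering cone with nonempty interior is obtained by taking for $W$ a compact base of its dual cone. Put $c_W=\max_{\lambda\in W}\sum_j|\lambda_j|$, so that $c_W=1$ in the Paretian case.

A point $\bar x\in V\subset U$ is *efficient on $V$* if no $y\in V$ satisfies $F(y)\preceq F(\bar x)$ and $F(y)\ne F(\bar x)$. It is *locally efficient* if this holds for some neighborhood $V$. It is *critical* if it is a zero of the continuous function
$$\omega(x)=\min_{\lambda\in W}\|\nabla F_\lambda(x)\|.$$

The generalized Hessian $\partial^2F_j(x)$ is Clarke's generalized Jacobian of $\nabla F_j$ at $x$ [5], that is, the convex hull of all limits of Hessians at points tending to $x$. For $B[\bar x,t]\subset U$, define
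$$\rho(t)=\sup\left\{\frac{\|\nabla F_j(x)-\nabla F_j(\bar x)-H(x-\bar x)\|}{\|x-\bar x\|}\ :\ 0<\|x-\bar x\|\le t,\ H\in\partial^2F_j(x),\ 1\le j\le m\right\}.$$
We call the gradients *semismooth* at $\bar x$ if $\rho(t)\to0$ as $t\to0$, and *strongly semismooth* at $\bar x$ if $\rho(t)=O(t)$. These are the notions of [14] without the requirement of directional differentiability. Gradients of $C^2$ functions are semismooth, and they are strongly semismooth if the Hessians are Lipschitz.

## 3 The Newton Method

Given an iterate $x_k$ and symmetric matrices $H^k_1,\dots,H^k_m$, put $H^k_\lambda=\sum_j\lambda_jH^k_j$ and
$$q^k_\lambda(s)=\nabla F_\lambda(x_k)^Ts+\tfrac12s^TH^k_\lambda s .$$

**Newton Algorithm**

1. Choose $x_0\in U$ and $\sigma\in(0,1)$.
2. For $k=0,1,\dots$ do the following.
   - *Direction.* Choose the matrices $H_j^k$. Let $s_k$ be the minimizer and $\theta_k$ the minimum of $s\mapsto\max_{\lambda\in W}q_\lambda^k(s)$. Stop if $\theta_k=0$.
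   - *Line search.* Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $x_k+ts_k\in U$ and
   $$F_\lambda(x_k+ts_k)\le F_\lambda(x_k)+\sigma t\theta_k\quad\text{for all }\lambda\in W.\tag{1}$$
   - *Update.* Set $x_{k+1}=x_k+t_ks_k$.

In the Paretian case with $H_j^k=\nabla^2F_j(x_k)$, this is exactly the algorithm of [7]. An *iteration* is an index $k$ at which the algorithm does not stop. If it stops, we continue $\{x_k\}$ as a constant sequence.

Our assumptions involve a closed convex set $V\subset U$ and constants $0<a\le b$. We write $\kappa=b/a$.

- **(a)** For every $\lambda\in W$, $F_\lambda$ is $a$-strongly convex on $V$ and $\nabla F_\lambda$ is $b$-Lipschitz on $V$.
- **(b)** $aI\le H_\lambda^k\le bI$ for all $\lambda\in W$ and all $k$.
- **(c)** $x_k\in V$ and $x_k+s_k\in V$ for all $k$.

We say that the method *uses generalized Hessians* if $H_j^k\in\partial^2F_j(x_k)$ for all $j$ and $k$. Outside the Paretian case we also ask that $(H_1^k,\dots,H_m^k)$ belong to the generalized Jacobian of $(\nabla F_1,\dots,\nabla F_m)$. With this choice, (a) implies the bounds in (b) at every iterate interior to $V$, since these bounds hold for Hessians and are preserved by limits and convex combinations. Assumption (c) is void if $V=\mathbb R^n$, and Lemma 2 derives it from a condition at $x_0$.

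By (a), for $x,y\in V$ and $\lambda\in W$,
$$\tfrac a2\|y-x\|^2\le F_\lambda(y)-F_\lambda(x)-\nabla F_\lambda(x)^T(y-x)\le\tfrac b2\|y-x\|^2.\tag{2}$$
Taking a weight that attains $\omega(x)$, we get
$$F(y)\preceq F(x)\ \Longrightarrow\ \|y-x\|\le2\omega(x)/a.\tag{3}$$

The following properties of the direction are essentially those in [7, Sections 3 and 4].

**Lemma 1.** *Suppose that $aI\le H^k_\lambda\le bI$ for all $\lambda\in W$.*

1. *There is $\lambda_k\in W$ with $q^k_{\lambda_k}(s_k)=\theta_k$ and $\nabla F_{\lambda_k}(x_k)+H^k_{\lambda_k}s_k=0$.*
2. *We have $\theta_k\le0$ and*
$$\max\left\{\frac a2\|s_k\|^2,\ \frac{\omega(x_k)^2}{2b}\right\}\le|\theta_k|\le\frac{\omega(x_k)^2}{2a}.$$
*In particular, $\|s_k\|\le\omega(x_k)/a$.*
3. *If (a) holds, $0<t\le1/\kappa$ and $x_k,\,x_k+ts_k\in V$, then (1) holds.*

*Proof.* The function $\max_\lambda q_\lambda^k$ is strongly convex. Its subdifferential at $s_k$ is the convex hull of the gradients $\nabla q^k_\lambda(s_k)$ over the maximizing weights. These weights form a convex set and the gradient is linear in $\lambda$, so item 1 follows.

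With $H=H^k_{\lambda_k}$ and $g=\nabla F_{\lambda_k}(x_k)$, item 1 gives $\theta_k=-\frac12s_k^THs_k=-\frac12g^TH^{-1}g$. This yields both lower bounds on $|\theta_k|$. The upper bound holds because $\theta_k\ge\min_sq_\lambda^k(s)\ge-\|\nabla F_\lambda(x_k)\|^2/(2a)$ for every $\lambda\in W$.

Finally, $\nabla F_\lambda(x_k)^Ts_k\le\theta_k-\frac a2\|s_k\|^2$ for all $\lambda\in W$. By (2),
$$F_\lambda(x_k+ts_k)-F_\lambda(x_k)\le t\theta_k+\tfrac t2(bt-a)\|s_k\|^2\le\sigma t\theta_k.\qquad\square$$

## 4 Auxiliary Technical Results

We first localize the iterates and establish a linear rate.

**Lemma 2.** *If (a) and (b) hold and $B[x_0,5\kappa\,\omega(x_0)/a]\subset V$, then (c) holds.*

*Proof.* Suppose that $x_k\in V$. Since $F(x_k)\preceq F(x_0)$, (3) gives $\|x_k-x_0\|\le2\omega(x_0)/a$. Hence
$$\omega(x_k)\le\omega(x_0)+b\|x_k-x_0\|\le3\kappa\,\omega(x_0),$$
and $\|s_k\|\le3\kappa\,\omega(x_0)/a$. So $x_k+s_k$ lies in the given ball, and by convexity so does $x_{k+1}$. $\square$

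If $x_0$ is not critical, this induction keeps the iterates in the interior of $V$. With generalized Hessians it therefore proves (b) as well.

For $\tau\in(0,1]$, put
$$C_0=\sqrt{8\kappa^3/\sigma},\qquad T(\tau)=\left\lceil\frac{4\kappa^2}{\sigma}\ln\frac{C_0}{\tau}\right\rceil .$$

**Lemma 3.** *Under (a)–(c), $\{x_k\}$ converges to a critical point $\bar x$ that is efficient on $V$, and $F(\bar x)\preceq F(x_k)$ for all $k$. With $r_k=\|x_k-\bar x\|$, we have $\|s_k\|\le\kappa r_k$ and*
$$r_l\le C_0r_k\quad(l\ge k),\qquad\quad r_l\le\tau r_k\quad(l\ge k+T(\tau)).\tag{4}$$

*Proof.* Write $\omega_k=\omega(x_k)$. By Lemma 1, $t_k\ge1/(2\kappa)$ and
$$F_\lambda(x_{k+1})\le F_\lambda(x_k)-\frac{\sigma\omega_k^2}{4\kappa b}\qquad(\lambda\in W).\tag{5}$$
By (3), the sequence has an accumulation point $\bar x\in V$. By (5), $F_\lambda(x_k)$ decreases to $F_\lambda(\bar x)$ and $\omega_k\to0$. Thus $\nabla F_{\bar\lambda}(\bar x)=0$ for some $\bar\lambda\in W$. By (2), $\bar x$ is the unique minimizer of $F_{\bar\lambda}$ on $V$, hence efficient on $V$, and
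$$\tfrac a2r_k^2\le F_{\bar\lambda}(x_k)-F_{\bar\lambda}(\bar x)\le\tfrac b2r_k^2 .$$
So $r_k\to0$. Moreover $\omega_k\le\|\nabla F_{\bar\lambda}(x_k)\|\le br_k$, whence $\|s_k\|\le\kappa r_k$.

Let $\Delta_k=\min_{\lambda\in W}[F_\lambda(x_k)-F_\lambda(\bar x)]\ge0$. Applying (2) with a weight that attains $\omega_k$ gives $\Delta_k\le\omega_k^2/(2a)$. So (5) yields
$$0\le\Delta_{k+1}\le\Delta_k-\frac{\sigma\omega_k^2}{4\kappa b}\le\Big(1-\frac\sigma{2\kappa^2}\Big)\Delta_k .$$
Since $\omega_k\ge ar_k/2$ by (3), we also obtain $\Delta_k\ge\sigma ar_k^2/(16\kappa^2)$. Together with $\Delta_k\le br_k^2/2$, this gives $r_l^2\le C_0^2\,(1-\sigma/(2\kappa^2))^{l-k}r_k^2$ for $l\ge k$, which implies (4). $\square$

For the rest of this section we assume (a)–(c). Note that $r_k>0$ in every iteration. Let $M_\lambda^k(y)=F_\lambda(x_k)+q^k_\lambda(y-x_k)$ be the quadratic model of $F_\lambda$. We shall need its accuracy only at the point $\bar x$, as measured by
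$$e_k=\max_{\lambda\in W}\|\nabla M_\lambda^k(\bar x)-\nabla F_\lambda(\bar x)\|,\qquad f_k=\max_{\lambda\in W}|M_\lambda^k(\bar x)-F_\lambda(\bar x)| .$$
The next lemma is the known second-order expansion for functions with semismooth gradients (cf. [6, 13]). We include a proof that does not use directional derivatives.

**Lemma 4.** *If the method uses generalized Hessians and $B[\bar x,r_k]\subset U$, then $e_k\le c_W\rho(r_k)r_k$ and $f_k\le c_W\rho(r_k)r_k^2$.*

*Proof.* The first bound follows from the definition of $\rho$. For the second, fix $j$ and put $h=x_k-\bar x$ and
$$\phi(t)=F_j(\bar x+th)-F_j(\bar x)-t\nabla F_j(\bar x)^Th .$$
The derivative $\phi'$ is Lipschitz on $[0,1]$. Wherever $\phi''(t)$ exists, it equals $h^THh$ for some $H\in\partial^2F_j(\bar x+th)$. This follows from the mean value theorem for generalized Jacobians and their upper semicontinuity [5, Section 2.6]. Hence $|\phi'(t)-t\phi''(t)|\le t\rho(r_k)r_k^2$ almost everywhere, and
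$$|2\phi(1)-\phi'(1)|=\Big|\int_0^1(\phi'(t)-t\phi''(t))\,dt\Big|\le\tfrac12\rho(r_k)r_k^2 .$$
The error at $\bar x$ of the model of $F_j$ is
$$\phi(1)-\phi'(1)+\tfrac12h^TH_j^kh=\tfrac12\big(2\phi(1)-\phi'(1)\big)+\tfrac12\big(h^TH_j^kh-\phi'(1)\big).$$
Its absolute value is at most $\frac34\rho(r_k)r_k^2$. Summing with the weights $\lambda_j$ finishes the proof. $\square$

Now put
$$z_k=x_k+s_k-\bar x,\qquad v_k=\nabla F_{\lambda_k}(\bar x).$$
All $v_k$ lie in the space $E$ spanned by the gradients $\nabla F_j(\bar x)$, and $\dim E\le m$. By item 1 of Lemma 1, $\nabla M^k_{\lambda_k}(\bar x)=-H^k_{\lambda_k}z_k$, so
$$\|v_k+H^k_{\lambda_k}z_k\|\le e_k.\tag{6}$$
For a single objective $v_k=0$, and (6) gives the classical estimate $\|z_k\|\le e_k/a$. In general, a failure of this estimate forces $v_k$ to point against $z_k$. Precisely, for $\alpha\in(0,1]$, (6) and the inequality $1/(1+\alpha)\le1-\alpha/2$ give
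$$a\|z_k\|>(1+\alpha)e_k\ \Longrightarrow\ v_k^Tz_k\le-\frac{\alpha a}2\|z_k\|^2\ \text{ and }\ \|v_k\|\le2b\|z_k\|.\tag{7}$$
On the other hand, (2) and $F(\bar x)\preceq F(x_k)$ show that, for every iteration $l$ and every $k$,
$$v_l^T(x_k-\bar x)\ge-\tfrac b2r_k^2.\tag{8}$$

We use the standard volume bound. In a normed space of dimension at most $m$, a ball of radius $R$ contains at most $(1+2R/\varepsilon)^m$ points at mutual distances at least $\varepsilon$. Consequently it can be partitioned into at most $(1+4R/\varepsilon)^m$ cells of diameter at most $\varepsilon$.

The first counting lemma concerns the trial points $x_k+s_k$, whether or not they are accepted.

**Lemma 5.** *Let $\delta\in(0,1]$ and $\tau=\delta^2/(16\kappa^3)$. At most $2T(\tau)(1+16\kappa/\tau)^m$ iterations satisfy*
$$\|z_k\|>\max\{\delta r_k,\ 2e_k/a\}.$$

*Proof.* Let $S$ be the set of such iterations in one residue class modulo $T(\tau)$. Since $\|z_k\|\le r_k+\|s_k\|\le2\kappa r_k$, (7) with $\alpha=1$ gives
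$$v_k^Tz_k<-\tfrac12a\delta^2r_k^2,\qquad\|v_k\|\le4\kappa br_k\qquad(k\in S).\tag{9}$$
For $k\in S$, put $\hat v_k=v_k/(br_k)$. Partition the ball of radius $4\kappa$ in $E$ into at most $(1+16\kappa/\tau)^m$ cells of diameter at most $\tau$. Let $\|\cdot\|_W$ be the norm on $\mathbb R^m$ whose unit ball is the convex hull of $W\cup(-W)$. Partition $W$ into at most $(1+4/\tau)^m$ cells of diameter at most $\tau$ in this norm.

We claim that every $k\in S$ is either the first element of $S$ whose vector $\hat v$ lies in the cell of $\hat v_k$, or the last element of $S$ whose multiplier lies in the cell of $\lambda_k$. The claim gives $|S|\le2(1+16\kappa/\tau)^m$, and hence the lemma.

If the claim fails for $k$, there are $l<k<i$ in $S$ with
$$\|\hat v_l-\hat v_k\|\le\tau,\qquad\|\lambda_i-\lambda_k\|_W\le\tau .$$
By (4), $r_k\le\tau r_l$ and $r_i\le\tau r_k$.

The earlier index controls $v_k^T(x_k-\bar x)$. By (8), $\hat v_l^T(x_k-\bar x)\ge-r_k^2/(2r_l)\ge-\tau r_k/2$. Therefore
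$$v_k^T(x_k-\bar x)=br_k\,\hat v_k^T(x_k-\bar x)\ge-\tfrac32\tau br_k^2.\tag{10}$$

The later index controls $v_k^Ts_k$. The function
$$Q(\lambda)=q_\lambda^k(s_k)-\nabla F_\lambda(\bar x)^Ts_k$$
is linear on $\mathbb R^m$. On $W$ it satisfies $|Q|\le br_k\|s_k\|+\frac b2\|s_k\|^2\le2\kappa^2br_k^2$. Thus $|Q(\lambda_i-\lambda_k)|\le2\kappa^2\tau br_k^2$. Since $q^k_{\lambda_i}(s_k)\le\theta_k=q^k_{\lambda_k}(s_k)$, we obtain from (9), applied to $i$,
$$v_k^Ts_k\ge v_i^Ts_k+Q(\lambda_i-\lambda_k)\ge-4\kappa^2br_ir_k-2\kappa^2\tau br_k^2\ge-6\kappa^2\tau br_k^2.\tag{11}$$

Adding (10) and (11) gives $v_k^Tz_k\ge-8\kappa^2\tau br_k^2=-\frac12a\delta^2r_k^2$, contrary to (9). $\square$

For accepted trial points, the term $\delta r_k$ can be removed.

**Lemma 6.** *Let $\alpha\in(0,1]$. At most $T(\alpha/(2\kappa))\,(1+16\kappa/\alpha)^m$ iterations satisfy both $t_k=1$ and $r_{k+1}>(1+\alpha)e_k/a$.*

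*Proof.* For such an iteration, $z_k=x_{k+1}-\bar x\ne0$. Put $d_k=z_k/r_{k+1}$ and $\tilde v_k=v_k/(br_{k+1})\in E$. By (7),
$$\|\tilde v_k\|\le2,\qquad\tilde v_k^Td_k\le-\frac\alpha{2\kappa}.$$
Let $l<k$ be two such iterations in the same residue class modulo $T(\alpha/(2\kappa))$. By (8) and (4),
$$\tilde v_l^Td_k\ge-\frac{r_{k+1}}{2r_{l+1}}\ge-\frac\alpha{4\kappa}.$$
As $d_k$ is a unit vector, $\|\tilde v_l-\tilde v_k\|\ge\alpha/(4\kappa)$. By the volume bound, each residue class contains at most $(1+16\kappa/\alpha)^m$ such iterations. $\square$

## 5 Superlinear Convergence

We can now prove the main result. Its constants depend only on $m$, $\kappa$ and $\sigma$:
$$\eta=\frac{1-\sigma}{16\kappa},\qquad\tau_0=\frac{\eta^2}{4\kappa^3},\qquad N_0=3\,T(\tau_0)\Big(1+\frac{16\kappa}{\tau_0}\Big)^m .$$

**Theorem 7.** *Suppose that (a) and (b) hold, and that either $B[x_0,5\kappa\,\omega(x_0)/a]\subset V$ or, more generally, (c) holds. Then:*

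1. *The sequence $\{x_k\}$ converges to a critical point $\bar x$ that is efficient on $V$, and $\|\bar x-x_0\|\le2\omega(x_0)/a$.*
2. *In all but at most $N_0$ iterations, the following implication is true:*
$$e_k\le\eta ar_k\ \text{ and }\ f_k\le\eta ar_k^2\quad\Longrightarrow\quad t_k=1\ \text{ and }\ r_{k+1}\le2e_k/a.\tag{12}$$
3. *Suppose that the method uses generalized Hessians and that the gradients are semismooth at $\bar x$. Then either the algorithm stops at $\bar x$, or $t_k=1$ for all large $k$ and*
$$\|x_{k+1}-\bar x\|\le(1+o(1))\,\frac{c_W}a\,\rho(\|x_k-\bar x\|)\,\|x_k-\bar x\|.\tag{13}$$
*In particular, the convergence is $q$-superlinear.*

*Proof.* Item 1 follows from Lemmas 2 and 3 and from (3).

For item 2, discard the iterations counted in Lemma 5 with $\delta=2\eta$ and those counted in Lemma 6 with $\alpha=1$. There are at most $N_0$ of them. Let $k$ be any other iteration that satisfies the premise of (12). Then $\|z_k\|\le2\eta r_k\le r_k/8$. Hence $\|s_k\|\ge\frac78r_k$, and Lemma 1 gives $|\theta_k|\ge ar_k^2/8$.

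Put $y=x_k+s_k$. We expand $F_\lambda$ about $\bar x$ by (2), and bound the convex function $M_\lambda^k$ from below by its linearization at $\bar x$. For every $\lambda\in W$, this gives
$$F_\lambda(y)-M_\lambda^k(y)\le f_k+e_k\|z_k\|+\tfrac b2\|z_k\|^2\le\eta(1+2\eta+2\kappa\eta)\,ar_k^2\le2\eta ar_k^2\le(1-\sigma)|\theta_k| .$$
Since $M_\lambda^k(y)\le F_\lambda(x_k)+\theta_k$, inequality (1) holds with $t=1$. Thus $t_k=1$. As $k$ is not counted in Lemma 6, $r_{k+1}\le2e_k/a$.

For item 3, suppose that the algorithm does not stop. By Lemma 4 and $r_k\to0$, the premise of (12) holds for all large $k$. By item 2, $t_k=1$ for all large $k$. For each $\alpha\in(0,1]$, Lemma 6 then shows that $r_{k+1}\le(1+\alpha)e_k/a$ for all large $k$. Together with Lemma 4, this is (13). $\square$

Under the hypotheses of [7, Theorem 7], assumptions (a)–(c) hold with $V$ equal to the ball $B[x_0,r]$ of that theorem, and the gradients are semismooth. So Theorem 7 contains its superlinear convergence statement. It needs neither the existence of Hessians, nor a bound on their oscillation, nor a relation between such a bound and $\sigma$. In [7] those hypotheses also give full steps from the very first iteration, which we do not claim here.

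Item 2 needs no semismoothness and applies to any matrices that satisfy (b). Its estimate has the right size: for one objective and $t_k=1$, we have $e_k=\|H_1^kz_k\|$, so that $e_k/b\le r_{k+1}\le e_k/a$.

As in [7, Corollary 9], compactness of a level set can replace the condition on the starting point.

**Corollary 8.** *Suppose that every point of $U$ has a neighborhood on which (a) holds with some constants, and that $\Gamma=\{x\in U:F(x)\preceq F(x_0)\}$ is compact. Then the method with generalized Hessians converges to a locally efficient point. If the gradients are semismooth there, it stops or converges $q$-superlinearly.*

*Proof.* By compactness there are $a,b,R>0$ such that, for every $x\in\Gamma$, the ball $B[x,R]$ lies in $U$ and (a) holds on it. All iterates lie in $\Gamma$, so (b) holds. By Lemma 1, the directions $s_k$ are bounded and the steps $t_k$ are bounded away from zero. Since $F$ is bounded on $\Gamma$, (1) forces $\theta_k\to0$ unless the algorithm stops. In either case $\omega(x_k)\to0$.

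Choose $k$ with $5\kappa\,\omega(x_k)/a\le R$, and apply Theorem 7 with starting point $x_k$ and $V=B[x_k,R]$. By item 1 the limit is interior to $V$, so it is locally efficient. $\square$

## 6 Quadratic Convergence

Estimate (13) immediately gives the order of convergence.

**Corollary 9.** *Under the hypotheses of item 3 of Theorem 7, suppose that the algorithm does not stop and that $\rho(t)\le Kt^\nu$ for small $t$, where $\nu>0$. Then*
$$\limsup_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|^{1+\nu}}\le\frac{c_WK}a .$$
*In particular, strong semismoothness at $\bar x$ gives $q$-quadratic convergence.*

Locally Lipschitz semialgebraic maps are semismooth of some order $\nu>0$ at each point [1]. The corollary therefore covers all semialgebraic problems that satisfy (a)–(c). In the Paretian case with $L$-Lipschitz Hessians near $\bar x$, it gives the asymptotic constant $L/(2a)$, compared with $L/a$ in [7, Theorem 10] and [3, Theorem 4.5].

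Corollary 9 does not say when the fast rate begins. If $\bar x$ is very close to a jump of a Hessian, then $\rho(t)$ is small only for very small $t$. For piecewise smooth objectives we now show that this costs only a bounded number of iterations. We assume the following.

- **(d)** Each $F_j$ has a finite family of *pieces* $\varphi\in C^2(U)$ whose Hessians are $L$-Lipschitz on $V$, where $L\ge0$. The $m$ families have $p$ members in total. For all $j$ and $k$, $H_j^k=\nabla^2\varphi(x_k)$ for a piece $\varphi$ of $F_j$ with $\varphi(x_k)=F_j(x_k)$ and $\nabla\varphi(x_k)=\nabla F_j(x_k)$.

Such a choice exists whenever $F_j$ agrees at each point of $U$ with one of its pieces. Indeed, $x_k$ then lies in the closure of the interior of $\{F_j=\varphi\}$ for some piece $\varphi$. For this piece the values and gradients agree at $x_k$, and $\nabla^2\varphi(x_k)\in\partial^2F_j(x_k)$.

Put
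$$\tau_1=\frac\eta{8\kappa C_0},\qquad N_1=\lceil N_0\rceil+(p+1)\big(1+T(\tau_1)\big).$$

**Theorem 10.** *In the Paretian case, suppose that (a)–(d) hold. Then, in all but at most $N_1$ iterations,*
$$\|x_{k+1}-\bar x\|\le\frac{2L}a\|x_k-\bar x\|^2.\tag{14}$$

*Proof.* Call an iteration *slow* if (14) fails. By (4), a slow iteration has $Lr_k/a\le C_0$. Since $\tau_1C_0\le\eta$, (4) also shows that at most $T(\tau_1)$ slow iterations have $Lr_k/a>\eta$. At most $N_0$ iterations violate (12). Let $S$ be the set of the remaining slow iterations. Each $k\in S$ satisfies (12) and $Lr_k\le\eta a$, and it suffices to prove that $|S|\le p(1+T(\tau_1))$.

For a piece $\varphi$ of $F_j$, define
$$D(\varphi)=\max\left\{\frac{\|\nabla\varphi(\bar x)-\nabla F_j(\bar x)\|}a,\ \sqrt{\frac{|\varphi(\bar x)-F_j(\bar x)|}a}\right\}.$$
Let $D_k$ be the largest of these numbers among the $m$ pieces used in iteration $k$. Then $D_k$ takes at most $p$ values.

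The model of $F_j$ is the second-order Taylor polynomial of the chosen piece at $x_k$. At $\bar x$ it differs from that piece by at most $Lr_k^2/2$ in gradient and $Lr_k^3/6$ in value. Therefore
$$e_k\le aD_k+\tfrac L2r_k^2,\qquad f_k\le aD_k^2+\tfrac L6r_k^3.\tag{15}$$
By (a) and (b), we always have $e_k\le2br_k$ and $f_k\le br_k^2/2$. The same Taylor estimates and $Lr_k\le\eta a$ then give
$$D_k\le3\kappa r_k\qquad(k\in S).\tag{16}$$

We claim that
$$0<r_{k+1}\le\frac{2C_0}\eta D_k\qquad(k\in S).\tag{17}$$
Positivity holds because $k$ is slow. If $D_k>\eta r_k/2$, the upper bound follows from $r_{k+1}\le C_0r_k$. If $D_k\le\eta r_k/2$, then (15) shows that the premise of (12) holds. Since $k$ is slow,
$$r_{k+1}\le2D_k+\tfrac Lar_k^2<2D_k+\tfrac12r_{k+1}.$$
Thus $r_{k+1}<4D_k$, and (17) holds again.

Let $k$ be the first element of $S$ at which $D_k$ has a given value $D$. By (17), $D>0$. If $l\ge k+1+T(\tau_1)$, then (4) and (17) give $r_l\le\tau_1r_{k+1}\le D/(4\kappa)$. By (16), no such $l\in S$ has $D_l=D$. So each value occurs at most $1+T(\tau_1)$ times in $S$. $\square$

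**Corollary 11.** *Under the hypotheses of Theorem 10:*

1. *If all pieces are quadratic, the algorithm stops at a point efficient on $V$ after at most $N_1+1$ iterations.*
2. *If $L>0$ and $\omega(x_0)\le a^2/(8C_0^2L)$, then $\|x_k-\bar x\|\le(a/L)\,2^{-2^{k-N_1}}$ for all $k\ge N_1$.*

*Proof.* For item 1, take $L=0$ in (14). For item 2, put $\zeta_k=(2C_0L/a)\sup_{l\ge k}r_l$. This sequence is nonincreasing, and $\zeta_0\le1/2$ by (3) and (4). Whenever (14) holds, (4) gives
$$\zeta_{k+1}\le\frac{2C_0^2L}a\,r_{k+1}\le\Big(\frac{2C_0L}a\,r_k\Big)^2\le\zeta_k^2 .$$
This happens for at least $k-N_1$ of the first $k$ indices. $\square$

If $V=\mathbb R^n$, item 1 gives an exact Pareto point from every starting point, with a bound that depends only on $m$, $p$, $\kappa$ and $\sigma$. This applies, for instance, to squared hinge and Huber losses with a strongly convex quadratic regularizer, although $p$ may then be large.

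## 7 A Worst-Case Example

For one objective, the estimate $\|z_k\|\le e_k/a$ holds in every iteration. We now show that the exceptions in Theorem 7 do occur, and that their number must depend on $m$.

**Proposition 12.** *There are absolute constants $\kappa_*$ and $C$ with the following property. For every $N\ge2$ and $\sigma\in(0,\frac12]$ there are a piecewise quadratic problem and a starting point such that (a) holds with $V=\mathbb R^n$ and $\kappa=\kappa_*$, and the method with generalized Hessians violates (12) in at least $N-C$ iterations. The problem can be chosen in either of two forms:*

1. *Paretian, with $m=N+1$;*
2. *with a polytope $W$ and $m\le C\ln N$.*

*Proof.* Let $\gamma,a>0$ be small absolute constants. Choose unit vectors $u_{-1},u_0,\dots,u_N\in\mathbb R^d$ with $|u_k^Tu_l|\le\gamma$ for $k\ne l$. Normalized random sign vectors and Hoeffding's inequality show that $d=O(\gamma^{-2}\ln N)$ suffices. Let $n=d+1$, and let $u_*$ be a unit vector orthogonal to $\mathbb R^d$. For $0\le k\le N$, put
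$$h_k=u_k-u_*,\qquad\xi_k=9u_k+3u_{k-1}+u_*,\qquad x_k=2^{-k}\xi_k .$$
Below, $\approx$ denotes equality up to an error $O(\gamma+a)$ whose constant is independent of $k$, $l$ and $N$. We fix $\gamma$ and $a$ so small that the strict inequalities deduced from these relations are valid. We have $9<\|\xi_k\|<10$ and
$$h_l^T\xi_k\approx\begin{cases}8,&l=k,\\2,&l=k-1,\\-1,&\text{otherwise,}\end{cases}\qquad\quad h_l^Th_k\approx\begin{cases}2,&l=k,\\1,&l\ne k.\end{cases}$$

Let $\Pi$ be the projection onto the convex cone generated by $h_0,\dots,h_N$, and let
$$\psi(x)=\tfrac12\|\Pi x\|^2+\tfrac a2\|x\|^2 .$$
This function is piecewise quadratic and $a$-strongly convex. Its gradient $\Pi x+ax$ is Lipschitz with constant $b=1+a$. We set $\kappa_*=b/a$.

Let $P_k=h_kh_k^T/\|h_k\|^2$. Then $h_k^T\xi_k>0$ and $P_k\xi_k\approx4h_k$, so $h_l^T(\xi_k-P_k\xi_k)<0$ for $l\ne k$. Hence $\Pi x=P_kx$ near $x_k$. Thus $\psi(x)=\frac12x^TH^kx$ near $x_k$, where $H^k=P_k+aI$.

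Put $w_k=-H^kx_{k+1}$ for $0\le k<N$, and $w_N=0$. In form 1, the objectives are $\psi(x)+w_l^Tx$ for $0\le l\le N$. In form 2, let the rows of a matrix $A$ be an orthonormal basis of the span of the $w_l$, and take
$$F(x)=(\psi(x),Ax),\qquad W=\operatorname{conv}\{(1,Aw_l):0\le l\le N\}.$$
Then $W$ spans $\mathbb R^m$ and $m\le d+2$. Both forms have the same family of functions $F_\lambda$.

We show that the method moves from $x_k$ to $x_{k+1}$ for $k<N$. Put $s=x_{k+1}-x_k$. For $l<N$ we have $2^{l+1}w_l\approx-h_l$, so
$$2^{k+l+1}w_l^Ts\approx h_l^T\big(\xi_k-\tfrac12\xi_{k+1}\big)\approx\begin{cases}7,&l=k,\\5/2,&l=k-1,\\-5,&l=k+1,\\-1/2,&\text{otherwise.}\end{cases}$$
Thus $4^kw_k^Ts\approx7/2$, and $4^kw_{k-1}^Ts\approx5/2$ if $k\ge1$. All other products $w_l^Ts$ are nonpositive. The model with index $k$ is therefore the largest at $s$. Its gradient there is $H^kx_k+w_k+H^ks=0$, so $s_k=s$. Moreover,
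$$4^k\theta_k=-\tfrac12\,4^ks^TH^ks\approx-\tfrac{49}4,$$
$$4^k\max_l\big[\psi(x_{k+1})-\psi(x_k)+w_l^Ts\big]\approx4-16+\tfrac72=-\tfrac{17}2 .$$
Since $-17/2<-49/8$, the full step is accepted for every $\sigma\le1/2$.

The limit satisfies $\psi(\bar x)\le\psi(x_N)$, because $w_N=0$. Hence $\|\bar x\|\le10\sqrt{\kappa_*}\,2^{-N}$. For $k<N$ the model of $\psi$ is $\frac12x^TH^kx$, so $e_k\le2b\|\bar x\|$ and $f_k\le b\|\bar x\|^2$. Also $\eta\ge1/(32\kappa_*)$. If $C$ is a sufficiently large absolute constant and $k\le N-C$, it follows that $r_k,r_{k+1}\ge2^{-k}$, that the premise of (12) holds, and that $2e_k/a<2^{-k}\le r_{k+1}$. $\square$

## 8 Conclusions

For strongly convex objectives with Lipschitz gradients, the multiobjective Newton method converges superlinearly under semismoothness of the gradients at its limit, and quadratically under strong semismoothness. These are the standard smoothness assumptions of the scalar theory. Several objectives can cause exceptional iterations, but their number is bounded in terms of $m$, $\kappa$ and $\sigma$ alone.

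Fix $\kappa\ge\kappa_*$ and $\sigma\le1/2$. Over all ordering cones, the exponential dependence of this bound on $m$ cannot be avoided. For the componentwise order we have a linear lower bound and an exponential upper bound, and we do not know the true growth. We have not optimized the dependence on $\kappa$, and we have kept the assumption of strong convexity throughout.

## References

[1] J. Bolte, A. Daniilidis, and A. Lewis. Tame functions are semismooth. *Mathematical Programming*, 117:5–19, 2009.

[2] J. Cheeger. Quantitative differentiation: a general formulation. *Communications on Pure and Applied Mathematics*, 65:1641–1670, 2012.

[3] J. Chen, X. Jiang, L. Tang, and X. Yang. On the convergence of Newton-type proximal gradient method for multiobjective optimization problems. arXiv:2308.10140, 2023.

[4] J. Chen and X. Yang. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792, 2026.

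[5] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[6] F. Facchinei. Minimization of SC¹ functions and the Maratos effect. *Operations Research Letters*, 17:131–137, 1995.

[7] J. Fliege, L. M. Graña Drummond, and B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20:602–626, 2009. Statement numbers refer to the preprint of February 23, 2008.

[8] D. S. Gonçalves, M. L. N. Gonçalves, and J. G. Melo. A cubic regularization method for multiobjective optimization. arXiv:2506.08181, 2025.

[9] M. L. N. Gonçalves, F. S. Lima, and L. F. Prudente. Globally convergent Newton-type methods for multiobjective optimization. *Computational Optimization and Applications*, 83:403–434, 2022.

[10] L. M. Graña Drummond, F. M. P. Raupp, and B. F. Svaiter. A quadratically convergent Newton method for vector optimization. *Optimization*, 63:661–677, 2014.

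[11] B. Kummer. Newton's method for non-differentiable functions. In J. Guddat et al., editors, *Advances in Mathematical Optimization*, pages 114–125. Akademie-Verlag, Berlin, 1988.

[12] O. L. Mangasarian. A finite Newton method for classification. *Optimization Methods and Software*, 17:913–929, 2002.

[13] J.-S. Pang and L. Qi. A globally convergent Newton method for convex SC¹ minimization problems. *Journal of Optimization Theory and Applications*, 85:633–648, 1995.

[14] L. Qi and J. Sun. A nonsmooth version of Newton's method. *Mathematical Programming*, 58:353–367, 1993.

[15] J. Wang, Y. Hu, C. K. W. Yu, C. Li, and X. Yang. Extended Newton methods for multiobjective optimization: majorizing function technique and convergence analysis. *SIAM Journal on Optimization*, 29:2388–2421, 2019.

[16] Y. Wu, Y. Wang, and Y. Hu. Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250, 2026.
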